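# Fast Prediction on Graphs of Bounded Treewidth, and a Planar Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Herbster, Pontil and Rojas-Galeano compute an $m\times m$ block of the Laplacian pseudoinverse of an $n$-vertex weighted tree with structural diameter $S$ in $O(n+m^2+mS)$ time. Working with exact arithmetic at unit cost, we improve this result and determine the minor-closed graph classes to which it extends. Given a connected weighted graph and a tree decomposition of width $w$, we build in $O(nw^2)$ time a structure of size $O(nw)$ which returns any entry of the pseudoinverse in $O(w^2)$ worst-case time. For bounded treewidth this is constant time per entry, and an optimal $O(n+m^2)$ in total. We then prove unconditionally that on some planar graphs, with $m$ and $S$ both $O(\sqrt n)$, computing the block exactly for all positive weights takes $\Omega(n\log n)$ operations. Hence the bound $O(n+m^2+mS)$ is attainable on a minor-closed class if and only if the class has bounded treewidth.

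## 1 Introduction

Several methods for labeling the vertices of a graph [2, 11, 20] are kernel methods whose kernel is the pseudoinverse of the graph Laplacian. On a large graph, obtaining the kernel is the expensive step. Herbster, Pontil and Rojas-Galeano [12] showed that it is cheap on a tree: following $O(n)$ initialization, an $m\times m$ block costs $O(m^2+mS)$, where $S$ is the structural diameter. They handle other graphs by passing to a spanning tree, which changes the kernel.

In this paper we ask for which graphs the true kernel can be computed this quickly. Given a tree decomposition of width $w$, our method needs $O(nw^2)$ initialization time and $O(nw)$ space. It then returns any entry in $O(w^2)$ time and any $m\times m$ block in $O(m^2w+mw^2\log m)$ time. Neither query bound involves $n$, the diameter or the depth of the decomposition. Fast matrix multiplication lowers the cost of the initialization and of a block further.

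We also prove a converse. There are planar graphs with $n+m^2+mS=O(n)$ on which every exact algorithm, built from arithmetic operations and comparisons, needs $\Omega(n\log n)$ steps for some choice of weights. No complexity hypothesis is used. A minor-closed class therefore either allows constant time per entry after linear initialization, or does not allow even the bound of [12]. Both results concern exact arithmetic. In particular, the lower bound does not restrict approximate methods such as [17].

As an illustration, suppose that $m$ vertices of a graph of bounded treewidth arrive one at a time and are labeled by the kernel perceptron. Each trial needs one kernel entry per earlier mistake. With $\mu$ mistakes the whole sequence takes $O(n+m(\mu+1))$ time, and no edge of the graph is discarded.

We now discuss earlier work. On a tree, the term $mS$ can be removed by constant-time lowest common ancestor queries [10], an observation we regard as folklore. At larger width, selected inversion [9] gives the entries whose two vertices share a bag. For arbitrary pairs, Liao, Pan, Li and Wang [15] give an exact resistance index of size $O(nh)$ with query time $O(h)$, built in $O(nh^2d_{\max})$ time. Here $d_{\max}$ is the maximum degree and $h$ is the height of an elimination tree, which is at least logarithmic already on a path. Their queries are faster than ours when $h\ll w^2$. The semigroup method of Alon and Schieber [1], of the kind used for shortest paths in [6], leads to inverse-Ackermann time per entry at fixed width, and this is optimal for general semigroups. A total of $O(n+m^2)$ for a single block at fixed width can be assembled from such tools. Our upper bound adds a worst-case cost per entry which is independent of $n$ and only quadratic in $w$.

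For lower bounds, the closest result we know is that of Curticapean and Wang [8], who show that counting weighted planar perfect matchings needs $n^{\omega/2-o(1)}$ operations, where $\omega$ is the exponent of matrix multiplication. That bound is superlinear only if $\omega>2$. We use instead Strassen's degree bound [19], applied to a system of digital line segments of the type introduced in [7]. A minor of magnitude $2^{\Omega(n\log n)}$ in the incidence matrix of essentially this system appears in [13], in a study of the bit length of edge weights. We prove the cylindrical version that we need, and show how such a minor bounds the cost of the Laplacian kernel.

Section 2 fixes the model and states the results we cite. Section 3 gives the algorithm, Section 4 gives the lower bound and the characterization, and Section 5 concludes.

## 2 Background

Graphs are connected, with vertex set $V=\{1,\dots,n\}$ and positive edge weights. The Laplacian is $\mathbf G=\mathbf D-\mathbf A$, where $\mathbf A$ holds the weights and $\mathbf D$ the weighted degrees, and $\mathbf G^+$ is its pseudoinverse. The structural diameter $S$ is the diameter when each edge has length one. We write $\mathbf M[I,J]$ for a submatrix.

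The matrix $\mathbf M=\mathbf G+\mathbf e_1\mathbf e_1^\top$ is positive definite. Put $\mathbf K=\mathbf M^{-1}$ and $\mathbf J=\mathbf I-\mathbf 1\mathbf 1^\top/n$. From $\mathbf M\mathbf 1=\mathbf e_1$ we get $\mathbf G\mathbf K=\mathbf I-\mathbf e_1\mathbf 1^\top$, so $\mathbf J\mathbf K\mathbf J=\mathbf G^+\mathbf G\mathbf K\mathbf J=\mathbf G^+$. With $\mathbf p=\mathbf K\mathbf 1/n$ this reads

$$G^+_{ij}=K_{ij}-p_i-p_j+\mathbf 1^\top\mathbf p/n. \tag{2.1}$$

A *tree decomposition* is a tree whose nodes $x$ carry bags $B_x\subseteq V$. Each edge lies in a bag, and the bags containing any one vertex form a nonempty subtree. The *width* is the largest bag size minus one, and the *treewidth* is the least possible width. As usual, a given decomposition has $O(n)$ nodes. For bounded treewidth, one of minimum width can be found in $O(n)$ time [4]. A minor-closed class of unbounded treewidth contains every planar graph [16].

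We count operations as in [12]. Real numbers are handled only through $+,-,\times,\div$ and comparisons, each at unit cost, and indices occupy words of $O(\log n)$ bits. After linear preprocessing of a rooted tree, lowest common ancestors [10] and ancestors at a given depth [3] are found in constant time.

From now on $\omega\in(2,3]$ denotes any constant such that $d\times d$ matrices can be multiplied in $O(d^\omega)$ time. The bounds stated in the introduction take $\omega=3$. In $O(d^\omega)$ time one can also invert a nonsingular $d\times d$ matrix, and find the rows of an $O(d)\times d$ matrix which are not spanned by the preceding rows [14].

Finally, we use Strassen's theorem together with Bézout's inequality ([19], [5, Ch. 8]).

**Degree bound.** *Suppose a straight-line program over $\mathbb C$ computes a rational map with $T$ multiplications and divisions. Then the Zariski closure of the graph of the map meets any affine subspace in at most $2^T$ isolated points.*

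## 3 Computing the Pseudoinverse from a Tree Decomposition

This section proves the upper bound.

**Theorem 1.** *Given a connected weighted graph and a tree decomposition of width $w\ge1$, a structure of size $O(nw)$ can be built deterministically in $O(nw^{\omega-1})$ time. It returns any entry of $\mathbf G^+$ in $O(w^2)$ worst-case time, and the block on any $m\ge2$ vertices in $O(m^2w^{\omega-2}+mw^2\log m)$ time.*

### 3.1 Products Along a Path

On a tree, resistances add along paths. On a tree decomposition, matrices multiply along paths. Consider a rooted tree with $\nu$ nodes, in which each non-root node $x$ has a parent $\uparrow\!x$ and a $d\times d$ matrix $\Phi_x$. For an ancestor $a$ of $x$, let

$$\Phi_{a\leftarrow x}=\Phi_c\cdots\Phi_{\uparrow x}\Phi_x,$$

where $c$ is the child of $a$ towards $x$, and let $\Phi_{x\leftarrow x}=\mathbf I$. If the matrices were invertible, we could store products up to the root and divide. Ours will usually be singular.

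**Lemma 2.** *After $O(\nu d^\omega)$ preprocessing, using $O(\nu d^2)$ space, any $\Phi_{a\leftarrow x}$ or its transpose can be applied to a vector in $O(d^2)$ time.*

*Proof.* We give each node $x$ an invertible matrix $\mathbf P_x$, whose row indices $s=1,\dots,d$ we call *registers*. Each register has a *birth node* $\beta_x(s)$, which is $x$ or an ancestor of $x$. At $x$, one register is *older* than another if its birth node has smaller depth, with ties broken by index. Dependencies will be resolved in favor of older registers, as in the elder rule of persistent homology [21].

At the root, $\mathbf P=\mathbf I$ and all registers are born there. At any other node $y$, scan the rows of $\mathbf P_{\uparrow y}\Phi_y$ from oldest to youngest, in the order at $\uparrow\!y$.

- If row $s$ is not spanned by the preceding rows, then $s$ is *kept*. This row becomes row $s$ of $\mathbf P_y$, and $\beta_y(s)=\beta_{\uparrow y}(s)$.
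- Otherwise $s$ is *reset*, and $\beta_y(s)=y$.

Fill the reset rows with standard basis vectors so that $\mathbf P_y$ is invertible. Store $\mathbf P_y$, its inverse, the birth nodes, the age order and $\Gamma_y=\mathbf P_{\uparrow y}\Phi_y\mathbf P_y^{-1}$. This costs $O(d^\omega)$ per node.

For each register $s$, also form a tree on the root and the nodes where $s$ is reset, in which the parent of $y$ is $\beta_{\uparrow y}(s)$. Preprocess these trees, of total size $O(\nu d)$, for ancestor queries.

Now let $x$, $a$ and a vector $\mathbf v$ be given. For $y$ on the path from $x$ to $a$, put $\zeta_y=\mathbf P_y\Phi_{y\leftarrow x}\mathbf v$, so that $\zeta_{\uparrow y}=\Gamma_y\zeta_y$ for $y\neq a$. If $s$ is kept at $y$, then $\zeta_{\uparrow y}(s)=\zeta_y(s)$. If $s$ is reset at $y$, then row $s$ of $\Gamma_y$ is supported on kept registers which are older than $s$ at $\uparrow\!y$. In that case

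$$\zeta_{\uparrow y}(s)=\sum_{s'\text{ older than }s\text{ at }\uparrow y}\Gamma_y(s,s')\,\zeta_{\uparrow y}(s'). \tag{3.1}$$

We recover $\zeta_a$ one register at a time. If $\beta_x(s)=\beta_a(s)$, then $s$ is never reset on the path below $a$, so $\zeta_a(s)=\zeta_x(s)$.

Otherwise, let $y$ be the highest node of the path, strictly below $a$, where $s$ is reset. It is the child of $\beta_a(s)$ towards $\beta_x(s)$ in the tree of register $s$, so it is found in constant time. At $\uparrow\!y$, register $s$ has its birth node at or above $a$, and hence so does every older register. None of these registers is reset on the way down from $a$ to $\uparrow\!y$. Their values and their relative ages are thus the same at both nodes, and (3.1) becomes

$$\zeta_a(s)=\sum_{s'\text{ older than }s\text{ at }a}\Gamma_y(s,s')\,\zeta_a(s'). \tag{3.2}$$

These equations form a triangular system, which Figure 1 solves in $O(d^2)$ time. In matrix form,

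$$\Phi_{a\leftarrow x}=\mathbf P_a^{-1}(\mathbf I-\Gamma)^{-1}\mathbf E\,\mathbf P_x.$$

Here $\mathbf E$ is the diagonal indicator of the registers never reset on the path. The matrix $\Gamma$ collects the rows used in (3.2), is zero elsewhere, and is strictly triangular in the age order at $a$. Transposing the four factors handles $\Phi_{a\leftarrow x}^\top$ in the same time. ∎

```
1.  Input: node x, ancestor a, vector v
2.  ξ = P_x v;  ζ = 0
3.  for each register s, from oldest to youngest at a, do
4.      if β_x(s) = β_a(s) then ζ(s) = ξ(s)
5.      else
6.          y = child of β_a(s) towards β_x(s) in the tree of s
7.          ζ(s) = (row s of Γ_y) · ζ
8.  end
9.  Output: P_a^{-1} ζ
```

Figure 1: Applying a product of possibly singular matrices along a path.

### 3.2 Method

We first compute the block of $\mathbf K$ on each bag, together with a matrix linking each bag to its parent. Lemma 2 then gives any entry of $\mathbf K$, and (2.1) converts it to an entry of $\mathbf G^+$.

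Root the decomposition, and let $\tau(i)$ be the highest node whose bag contains vertex $i$. Put $F_x=\tau^{-1}(x)$ and $U_x=B_x\setminus F_x$, so that $U_x\subseteq B_{\uparrow x}$. Let $D_x$ be the union of the sets $F_y$ over the subtree of $x$. Vertices of $D_x$ occur only in bags of that subtree, and their neighbors outside $D_x$ lie in $U_x$.

**Initialization**

We begin by coarsening the decomposition. Make it binary by duplicating bags, and give node $x$ the weight $|F_x|\le w+1$. Grow connected clusters from the leaves upwards, closing a cluster as soon as its weight reaches $w+1$. Each cluster has weight less than $3(w+1)$, and there are at most $n/(w+1)+1$ clusters. Merge the bags within each cluster. A vertex of a merged bag either is counted in the weight of the cluster or lies in its highest bag. In $O(nw)$ time we thus obtain a decomposition with $O(n/w)$ nodes and bags of size at most $d=4(w+1)$. All notation now refers to this decomposition.

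Next we perform block elimination and selected inversion [9]. Let $\mathbf M_x$ be the Schur complement of $\mathbf M$ after eliminating $D_x\setminus F_x$. Eliminating $D_c$, for a child $c$, changes only the block on $U_c\subseteq B_x$. The rows of $\mathbf M_x$ in $F_x$ therefore vanish outside $B_x$. Passing these updates from the leaves to the root yields every $\mathbf M_x[F_x,B_x]$ in $O(d^\omega)$ time per node. The same factorization yields $\mathbf p$.

The inverse of $\mathbf M_x$ is the corresponding principal submatrix of $\mathbf K$. Hence, for $j\notin D_x\setminus F_x$,

$$\mathbf M_x[F_x,F_x]\,\mathbf K[F_x,j]+\mathbf M_x[F_x,U_x]\,\mathbf K[U_x,j]=\mathbf I[F_x,j]. \tag{3.3}$$

Define $\Phi_x^\top:\mathbb R^{B_{\uparrow x}}\to\mathbb R^{B_x}$ as the map which copies the coordinates in $U_x$, and applies $-\mathbf M_x[F_x,F_x]^{-1}\mathbf M_x[F_x,U_x]$ to them to obtain the coordinates in $F_x$. By (3.3),

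$$\mathbf K[B_x,j]=\Phi_x^\top\,\mathbf K[B_{\uparrow x},j]\qquad\text{for } j\notin D_x. \tag{3.4}$$

Taking $j\in B_x$ in (3.3) gives a root-to-leaves recursion for $\Sigma_x=\mathbf K[B_x,B_x]$:

$$\Sigma_x=\Phi_x^\top\Sigma_{\uparrow x}\Phi_x+\mathbf M_x[F_x,F_x]^{-1}.$$

The second term is extended by zeros, and the first is absent at the root.

We store each $\Sigma_x$ and its inverse, pad the $\Phi_x$ with zeros to size $d\times d$, apply Lemma 2, and prepare for lowest common ancestor queries. The total is $O((n/w)d^\omega)=O(nw^{\omega-1})$ time and $O(nw)$ space.

**Computing an entry**

Let $a$ be the lowest common ancestor of nodes $x$ and $y$. For each node $c\ne a$ on the path from $x$ to $a$, the bag $B_y$ is disjoint from $D_c$. Repeated use of (3.4) gives $\mathbf K[B_x,B_y]=\Phi_{a\leftarrow x}^\top\mathbf K[B_a,B_y]$. Likewise $\mathbf K[B_y,B_a]=\Phi_{a\leftarrow y}^\top\Sigma_a$. Therefore

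$$\mathbf K[B_x,B_y]=\Phi_{a\leftarrow x}^\top\,\Sigma_a\,\Phi_{a\leftarrow y}. \tag{3.5}$$

With $y=\tau(j)$, two calls to Lemma 2 give the vector $\mathbf K[B_x,j]$ in $O(w^2)$ time, for any node $x$. Choosing $x=\tau(i)$ gives $K_{ij}$.

**Computing an $m\times m$ block**

If $c$ lies on the path from $\tau(i)$ to $\tau(j)$, then

$$K_{ij}=\mathbf K[i,B_c]\,\Sigma_c^{-1}\,\mathbf K[B_c,j]. \tag{3.6}$$

This is immediate when $i$ or $j$ belongs to $B_c$. Otherwise, the component $C$ of $i$ in the graph with $B_c$ removed does not contain $j$. The vector $\mathbf f=\mathbf K[V,j]-\mathbf K[V,B_c]\Sigma_c^{-1}\mathbf K[B_c,j]$ vanishes on $B_c$, and $\mathbf M\mathbf f$ vanishes on $C$. So $\mathbf M[C,C]\,\mathbf f[C]=0$, whence $f_i=0$, which is (3.6).

Given $m$ vertices, place each vertex $i$ at $\tau(i)$. Sort these nodes in preorder and add the lowest common ancestors of consecutive ones. In $O(m\log m)$ time this gives a contracted tree with fewer than $2m$ nodes.

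We process this tree recursively. In a piece holding $m'\ge 1$ of the vertices, choose a node $c$ whose removal leaves at most $m'/2$ of them in each component. Compute $\mathbf K[B_c,i]$ and $\Sigma_c^{-1}\mathbf K[B_c,i]$ for all $m'$ vertices, and evaluate the right side of (3.6) for all pairs by one matrix product. This takes $O(m'w^2+m'^2w^{\omega-2})$ time. The values are correct except possibly for pairs within one component, and the recursive calls overwrite those.

There are $O(\log m)$ levels. At level $l$ the pieces are disjoint and $m'\le m/2^l$, so the level costs $O(mw^2+2^{-l}m^2w^{\omega-2})$. Summing over the levels completes the proof of Theorem 1. ∎

Apart from (2.1), we used only the positive definiteness and the sparsity pattern of $\mathbf M$. The same bounds thus hold for the regularized kernel $(\mathbf G+\lambda\mathbf I)^{-1}$ with $\lambda>0$.

## 4 Planar Graphs

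We now show that, among minor-closed classes, bounded treewidth is necessary.

**Theorem 3.** *For every power of two $k\ge4$ there is a planar graph with $n=(k+1)^2+1$ vertices and $S\le2k+2$, and a set of $m=2k+3$ of its vertices, with the following property. In the model of Section 2, any algorithm which computes the corresponding block of $\mathbf G^+$ exactly for all positive weights takes $\Omega(n\log n)$ operations in the worst case.*

**Corollary 4.** *In the same model, the following are equivalent for a minor-closed class of graphs.*

1. *The class has bounded treewidth.*
2. *On its connected graphs, with arbitrary positive weights, any entry of $\mathbf G^+$ can be computed in $O(1)$ time after $O(n)$ initialization.*
3. *On these weighted graphs, any $m\times m$ block of $\mathbf G^+$ can be computed in $O(n+m^2+mS)$ time.*

Indeed, (1) implies (2) by Theorem 1 and [4], and (2) clearly implies (3). If (1) fails, the class contains the graphs of Theorem 3 by [16]. For these $n+m^2+mS=O(n)$, so (3) fails.

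To prove Theorem 3, we choose weights for which kernel entries are close to products along paths. A large minor of the path incidence matrix then produces many solutions of a system of equations, and the degree bound applies.

### 4.1 From Kernel Entries to Paths

The graph has vertices $(i,x)$, for $0\le i\le k$ and $x\in\mathbb Z_{k+1}$, and one more vertex $g$. For $i<k$, the vertex $(i,x)$ has a *straight* edge to $(i+1,x)$ and a *slanted* edge to $(i+1,x+1)$. Each $(k,x)$ is joined to $g$. Drawing the layers on concentric circles around $g$ shows that the graph is planar. Every vertex is within $k+1$ edges of $g$. The $m$ chosen vertices are $g$ and the layers $0$ and $k$.

Fix a bijection $b:\{0,\dots,k-1\}\to\{1,\dots,k\}$, which we call a *ranking*. For $1\le\theta\le k$, let $P(\theta,x)$ be the path from $(0,x)$ which goes straight at step $i$ if $b(i)\le\theta$, and slants otherwise. It ends at $(k,x+k-\theta)$, and its position in layer $i$ is $x+h(i,\theta)$, where

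$$h(i,\theta)=|\{j<i: b(j)>\theta\}|.$$

Let $\mathbf X$ be the incidence matrix of these paths and the straight edges. It is square, of order $k(k+1)$. Its entry in row $(\theta,x)$ and column $(i,y)$ is $1$ exactly when $b(i)\le\theta$ and $y=x+h(i,\theta)$.

**Lemma 5.** *For every ranking and every nonsingular square submatrix $\mathbf X'$ of $\mathbf X$, computing the block takes at least $\log_2|\det\mathbf X'|$ operations in the worst case.*

*Proof.* On this fixed graph, an algorithm with worst-case cost $T$ unfolds into a finite tree of arithmetic operations and comparisons. The weights reaching each leaf form a semialgebraic set, and one of these sets has nonempty interior. The rational functions computed along that branch agree with the entries of the block on an open set, hence identically. So a straight-line program with at most $T$ multiplications and divisions computes the block.

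Let $\mathbf G_0$ be $\mathbf G$ with the row and column of $g$ deleted. The standard identity $(\mathbf G_0^{-1})_{uv}=G^+_{uv}-G^+_{ug}-G^+_{vg}+G^+_{gg}$ uses only additions and subtractions. The degree bound therefore applies, with the same $T$, to the map sending the weights to the entries

$$f_{\theta,x}=\mathbf G_0^{-1}\big[(0,x),(k,x+k-\theta)\big].$$

Let $\varepsilon>0$ be small, let $\eta=\varepsilon^{k^2}$, and let $\mathbf t=(t_{i,x})$ be complex parameters. Give the slanted edge leaving $(i,x)$ the weight $\eta^{-i}$. Give the straight edge the weight $\eta^{-i}\alpha_{i,x}$, where $\alpha_{i,x}=\varepsilon^{b(i)}t_{i,x}$. Give the edges at $g$ the weight $\eta^{-k}$. All estimates below are for fixed $k$ and are uniform on bounded sets of $\mathbf t$.

Multiplying the rows of $\mathbf G_0$ in layer $i$ by $\eta^i$ gives $\mathbf Q+O(\eta)$, where

$$(\mathbf Q\mathbf v)(i,x)=(1+\alpha_{i,x})\,v(i,x)-\alpha_{i,x}\,v(i+1,x)-v(i+1,x+1)\qquad(i<k)$$

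and $(\mathbf Q\mathbf v)(k,x)=v(k,x)$. The matrix $\mathbf Q$ is triangular with diagonal $1+O(\varepsilon)$, so its inverse is bounded. Thus $\eta^{-k}f_{\theta,x}$ equals the corresponding entry of $\mathbf Q^{-1}$ up to $O(\eta)$.

By back substitution, this entry is a sum over paths which advance one layer per step. A straight step contributes the factor $\alpha/(1+\alpha)$ and a slanted step the factor $1/(1+\alpha)$. Every such path with the given endpoints has exactly $\theta$ straight steps. The least power of $\varepsilon$ is $\theta(\theta+1)/2<k^2$, and only $P(\theta,x)$ attains it. Consequently

$$\varepsilon^{-\theta(\theta+1)/2}\,\eta^{-k}f_{\theta,x}=\prod_{i,y}t_{i,y}^{\,\mathbf X[(\theta,x),(i,y)]}+O(\varepsilon). \tag{4.1}$$

Set $t_{i,y}=1$ outside the columns of $\mathbf X'$, and require the left side of (4.1) to equal $1$ for each row of $\mathbf X'$. In the limit $\varepsilon\to0$ this is a system of monomial equations with exponent matrix $\mathbf X'$. By the Smith normal form it has $|\det\mathbf X'|$ solutions with nonzero coordinates. At each of them the Jacobian is $\mathbf X'$ times an invertible diagonal matrix.

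The functions in (4.1) are holomorphic, so their derivatives converge as well. By the inverse function theorem, all these solutions persist as distinct isolated solutions for small $\varepsilon$.

For fixed $\varepsilon$, our conditions define an affine subspace in the space of weights and outputs. Near each solution $\mathbf G_0$ is invertible, so the graph of the map coincides there with its closure. The degree bound gives $|\det\mathbf X'|\le2^T$. ∎

### 4.2 A Large Minor

It remains to choose the ranking. The next lemma is our version of the minor bound in [13].

**Lemma 6.** *For some ranking, $\mathbf X$ has a minor of absolute value $2^{\Omega(k^2\log k)}$.*

*Proof.* We build rankings $b_l$ of $2^l$ steps by repeated interleaving. Let $b_2$ be increasing. Given $b_l$, put $u=2^l$, draw an independent fair bit $c$, and set

$$b_{l+1}(i)=2b_l(i)-1+c,\qquad b_{l+1}(u+i)=2b_l(i)-c\qquad(0\le i<u).$$

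We take $b=b_{\log_2k}$.

Each block $(\theta,i)$ of $\mathbf X$ is zero or a power of the cyclic shift on $\mathbb Z_{k+1}$. The Fourier transform therefore makes $\mathbf X$ unitarily equivalent to the direct sum, over $z^{k+1}=1$, of the $k\times k$ matrices

$$\Psi_z(\theta,i)=\begin{cases}z^{h(i,\theta)}&b(i)\le\theta\\0&\text{otherwise.}\end{cases}$$

Fix such a $z$ with $\operatorname{Re}z\le0$. We show that $\Psi_z$ greatly expands volume on a certain subspace.

*Sorting.* Place items with ranks $b(0),b(1),\dots$ in a row, carrying the entries of a vector $\mathbf a$ as their values. Sort them by exchanging adjacent items which are out of order. At each exchange, replace the two values, read from left to right, according to

$$(\alpha,\beta)\longmapsto(\alpha',\beta')=\big(z\beta,\ \alpha+(1-z)\beta\big). \tag{4.2}$$

Consider $(\Psi_z\mathbf a)_\theta$, evaluated for the current arrangement and values. An exchange does not alter it. If both ranks exceed $\theta$, neither item contributes. If both are at most $\theta$, they have the same power of $z$, and $\alpha'+\beta'=\alpha+\beta$. In the remaining case the contributing item loses one power of $z$, while its value is multiplied by $z$.

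Once the row is sorted, this quantity is the sum of the first $\theta$ values. The final vector is therefore $\Delta\Psi_z\mathbf a$, whatever the order of the exchanges. Here $\Delta=\mathbf I-\mathbf N$ and $\mathbf N$ is the lower shift matrix. Write $\mathbf R_l$ for this invertible sorting map when the ranking is $b_l$.

Number coordinates from $1$. Let $\mathbf L_0$ be the strictly lower triangular matrix of ones, and let $\mathbf L_1=\mathbf L_0+\mathbf I=\Delta^{-1}$. To sort $b_{l+1}$, first apply $\mathbf R_l$ to each half, obtaining $(\mathbf x,\mathbf y)$. Then move the items of the second half leftwards, one after another. Its $j$-th item passes the $i$-th item of the first half exactly when $j<i+c$, and it arrives there with value $z^{u-i}y_j$. Up to permuting the output coordinates and multiplying them by numbers of modulus one, the merge is thus

$$(\mathbf x,\mathbf y)\longmapsto\big(\mathbf x+(1-z)\mathbf Z\mathbf L_c\,\mathbf y,\ \mathbf y\big),\qquad \mathbf Z=\operatorname{diag}(z^{u-i}). \tag{4.3}$$

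*An invariant form.* Rule (4.2) is the Burau representation of a braid generator, which preserves a sesquilinear form by a theorem of Squier [18]. We verify the version we need. Let $\mathbf H=\mathbf L_1-\bar z\mathbf L_0$ and

$$q(\mathbf a)=\mathbf a^*\mathbf H\mathbf a=\sum_j|a_j|^2+(1-\bar z)\sum_{j<i}\bar a_ia_j.$$

In an exchange, the terms involving only the two items are preserved, because

$$|\alpha'|^2+\overline{\beta'}\big(\beta'+(1-\bar z)\alpha'\big)=|\beta|^2+\overline{\beta'}\alpha=|\alpha|^2+|\beta|^2+(1-\bar z)\bar\beta\alpha.$$

The other terms depend on the two items only through their sum. Hence $q(\mathbf R_l\mathbf a)=q(\mathbf a)$.

For $|\rho|=1$, the vector $\mathbf v=(1,\rho,-1,-\rho)^\top$ has sum zero, and

$$q(\mathbf v)=2(1+\bar z)-2\mathrm i\,(1-\bar z)\operatorname{Im}\rho.$$

With $z=e^{\mathrm i\varphi}$, this vanishes when $\operatorname{Im}\rho=-\cot(\varphi/2)$. Such a $\rho$ exists because $\operatorname{Re}z\le0$.

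Let $r=u/4$, and let $\mathbf V_l$ be the $u\times r$ block diagonal matrix whose blocks are $\mathbf v/2$. Its columns are orthonormal. The form $q$ vanishes on their span, since the zero sums cancel all terms between different blocks. So $q$ also vanishes on the range of $\mathbf R_l\mathbf V_l$. If the columns of $\mathbf U$ are an orthonormal basis of that range, polarization gives

$$\mathbf U^*\mathbf H\mathbf U=0. \tag{4.4}$$

*Growth of volume.* Write $\operatorname{vol}(\mathbf Y)=\det(\mathbf Y^*\mathbf Y)^{1/2}$ and $\phi_l=\ln\operatorname{vol}(\mathbf R_l\mathbf V_l)$, so that $\phi_2=0$. Apply (4.3) to two copies of $\mathbf U$, and project the second group of columns orthogonally to the first. This gives

$$\phi_{l+1}=2\phi_l+\tfrac12\ln\det(\mathbf I+\mathbf C_c^*\mathbf C_c),\qquad \mathbf C_c=(1-z)(\mathbf I-\mathbf U\mathbf U^*)\mathbf Z\mathbf L_c\mathbf U. \tag{4.5}$$

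We claim that $\mathbf C=[\mathbf C_0,\mathbf C_1]$ has at least $r/2$ singular values which are at least $1/32$.

Suppose $\mathbf x$ vanishes at coordinates $8,16,\dots$. Within each block of eight, $\mathbf x$ is recovered from $(\mathbf I-\bar z\mathbf N)\mathbf x$ by a triangular matrix with entries of modulus at most one. Since $\mathbf I-\bar z\mathbf N=\Delta\mathbf H$ and $\|\Delta\|\le2$,

$$\|\mathbf x\|\le8\,\|(\mathbf I-\bar z\mathbf N)\mathbf x\|\le16\,\|\mathbf H\mathbf x\|.$$

We imposed at most $u/8=r/2$ linear conditions, so at least $r/2$ singular values of $\mathbf H\mathbf U$ are at least $1/16$. By (4.4), at least $3r/2$ singular values of $[\mathbf U,\mathbf H\mathbf U]$ are that large. Multiplication by $\mathbf Z$ preserves singular values, and multiplication by $\mathbf I-\mathbf U\mathbf U^*$ is a change of rank at most $r$. As $|1-z|\ge1$, at least $r/2$ singular values of

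$$(1-z)(\mathbf I-\mathbf U\mathbf U^*)\mathbf Z\,[\mathbf U,\mathbf H\mathbf U]=\mathbf C\begin{pmatrix}-\mathbf I&-\bar z\mathbf I\\ \mathbf I&\mathbf I\end{pmatrix}$$

are at least $1/16$. The last factor has norm at most $2$, which proves the claim.

Put $\gamma=\ln(1+2^{-10})$. By Fischer's inequality for the diagonal blocks of a positive definite matrix,

$$\sum_{c\in\{0,1\}}\ln\det(\mathbf I+\mathbf C_c^*\mathbf C_c)\ \ge\ \ln\det(\mathbf I+\mathbf C^*\mathbf C)\ \ge\ \gamma r/2.$$

The bit $c$ is independent of $\mathbf U$, so (4.5) gives $\mathbb E\,\phi_{l+1}\ge2\,\mathbb E\,\phi_l+\gamma2^l/32$. By induction,

$$\mathbb E\,\phi_l\ge\gamma\,2^l(l-2)/64. \tag{4.6}$$

*Collecting the frequencies.* Take $l=\log_2k$. Since $\mathbf V_l$ has orthonormal columns, $\operatorname{vol}(\Psi_z\mathbf V_l)$ is at most the product of the $k/4$ largest singular values of $\Psi_z$. Using also $\mathbf R_l=\Delta\Psi_z$ and $\|\Delta\|\le2$, we obtain

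$$\det(\mathbf I+\Psi_z^*\Psi_z)\ \ge\ \operatorname{vol}(\Psi_z\mathbf V_l)^2\ \ge\ 2^{-k/2}e^{2\phi_l}.$$

At least $k/2$ of the roots $z$ have $\operatorname{Re}z\le0$, and for the others the determinant is at least $1$. By (4.6),

$$\mathbb E\ln\det(\mathbf I+\mathbf X^\top\mathbf X)=\sum_z\mathbb E\ln\det(\mathbf I+\Psi_z^*\Psi_z)\ \ge\ \frac{\gamma}{64}\,k^2\log_2k-O(k^2).$$

Some choice of the bits attains this bound. By the Cauchy–Binet formula, $\det(\mathbf I+\mathbf X^\top\mathbf X)$ is the sum of the squares of all minors of $\mathbf X$, the empty one included. There are at most $4^{k(k+1)}$ minors, so one of them has absolute value $2^{\Omega(k^2\log k)}$. ∎

Lemmas 5 and 6 together prove Theorem 3.

The argument also shows that Theorem 1 must depend on the width. Glue any number of copies of our graph at $g$. The result is planar and has treewidth at most $w=2k+2$, using bags made of $g$ and two consecutive layers of one copy. Both $\mathbf G_0$ and $\mathbf X$ become block diagonal, so the minors multiply. The proof of Lemma 5 then gives $O(n)$ entries of $\mathbf G^+$ whose computation, initialization included, takes $\Omega(n\log w)$ operations.

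## 5 Conclusions

We have shown that, in exact arithmetic, the Laplacian kernel of a graph of bounded treewidth can be read at constant cost per entry after linear initialization. No other minor-closed class allows this, or even the bound $O(n+m^2+mS)$ known for trees.

Two questions remain. The dependence on the width is polynomial in our upper bound and logarithmic in our lower bound, and we do not know whether $O(w)$ time per entry is possible in $O(nw)$ space. Also, Lemma 2 relies on exact rank decisions, and we make no claim about its stability in floating point. A stable version would be useful in practice.
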